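# A SHORT PROOF OF THE CONVERGENCE OF INTERIOR POINT ITERATES FOR THE MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

Bonnans and Gonzaga proved that feasible primal-dual Newton methods have convergent iterates on monotone linear complementarity problems with a strictly complementary solution. They assume that the iterates stay in a wide neighborhood of the central path, that the gap tends to zero R-linearly, and that little centering is done outside a narrow neighborhood. When the total amount of centering is infinite, the limit is the analytic center of the optimal face.

We give a short, self-contained proof of this theorem, in which the estimates for the Newton step come directly from the monotonicity inequality. The proof yields an explicit bound for the permitted centering. A brief additional argument shows that, under the remaining hypotheses, the gap may tend to zero at any rate.

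## 1. Introduction

We consider the monotone horizontal linear complementarity problem: find $x,s\in\mathbb R^n$ with

$$
x^Ts=0,\qquad Qx+Rs=b,\qquad x,s\ge 0. \tag{P}
$$

Here $b\in\mathbb R^n$, $Q,R\in\mathbb R^{n\times n}$, and monotonicity means that $u^Tv\ge0$ whenever $Qu+Rv=0$. We assume that (P) has an interior feasible point and a strictly complementary solution.

An interior point method drives the gap $x^Ts$ to zero. When (P) has several solutions, this alone does not say whether the iterates converge, or to what. Theorem 3.2 of Bonnans and Gonzaga (1996) answers both questions for a large class of methods. It is restated in §3, and our purpose is to prove it simply.

The original proof has fifteen lemmas. It represents the Newton step by a scaled least squares problem and estimates the effect of scalings on projections. It then projects the iterates onto the optimal face, compares their motion with the primal Newton direction, and applies a theory of perturbed descent algorithms. None of these steps is needed here. Instead, we apply monotonicity to the end point of the full Newton step and each of three other points:

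- The current iterate. This bounds the centering direction.
- A nearby point in the affine hull of the optimal face. This shows that the affine-scaling direction hardly moves the variables that remain positive. It also shows that centering decreases their logarithmic barrier, to first order and up to a small error.
- The analytic center. This shows that the barrier cannot much exceed its value at the center when the centering direction is short.

A scalar bound for $\log(1+t)$ and a summation finish the proof. There are three lemmas, and no result on interior point methods is assumed. We also obtain two improvements. The unspecified threshold in the original statement becomes explicit, and R-linear convergence of the gap can be replaced by convergence to zero.

The question has a long history. The limit of the central path was studied by McLinden (1980) and Megiddo (1989). Güler and Ye (1993) showed that the accumulation points of many algorithms are strictly complementary. For linear programming, convergence of the iterates was proved by Tapia, Zhang and Ye (1995) for a class of superlinearly convergent methods. Gonzaga and Tapia (1997) proved convergence to the analytic center for the predictor-corrector method of Mizuno, Todd and Ye (1993). Bonnans and Potra (1997) treated infeasible methods, which we do not consider. For the theorem studied here, the original proof is the simplest earlier one that we know.

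Several of our ingredients are borrowed. From Bonnans and Gonzaga we take the exchange of variables in §2, and the idea that the barrier of the optimal face decreases up to summable errors. Lemma 2.1 is the standard argument of Güler and Ye. The bound on the centering direction is of the kind used by Kojima, Mizuno and Yoshise (1989). The order of the affine-scaling direction is known from Ye and Anstreicher (1993) and Monteiro and Wright (1994). Comparison with a solution through monotonicity is a familiar device, and Lemma 4.1(iv) adapts the classical way of identifying the limit of the central path. Our contribution is to show that these comparisons, made at the iterates themselves, suffice for the whole theorem.

Section 2 prepares the problem, and §3 states the algorithm and the results. Section 4 analyzes one Newton step, and §5 deduces the theorem. Section 6, which is not needed for the original theorem, removes the hypothesis on the rate.

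**Conventions.** Products, quotients and inequalities of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. We write $O(t)$ for a scalar or vector of norm at most $Kt$, where $K$ depends only on the problem and on the numbers $\epsilon,\bar\mu$ fixed in §2.

## 2. The linear complementarity problem

A pair $(x,s)$ is *feasible* if $Qx+Rs=b$ and $x,s\ge0$, and *interior* if moreover $x,s>0$. Monotonicity gives

$$
(x-x')^T(s-s')\ge0\qquad\text{whenever}\qquad Qx+Rs=Qx'+Rs'=b. \tag{1}
$$

Note that (1) requires no sign conditions. The following hypotheses hold throughout.

ASSUMPTION 1. There is an interior pair $(\tilde x,\tilde s)$.

ASSUMPTION 2. There is a solution $(\hat x,\hat s)$ of (P) with $\hat x+\hat s>0$.

**The optimal face.** For each $i$ with $\hat s_i>0$, exchange the names of $x_i$ and $s_i$, and exchange the $i$th columns of $Q$ and $R$. This preserves monotonicity, the product $xs$, and the Newton equations (3) below. We may therefore assume that

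$$
\hat x>0,\qquad \hat s=0.
$$

Let $(x,s)$ be feasible. Applying (1) with $(\hat x,0)$ and with $(\tilde x,\tilde s)$, and using $\tilde x^Ts\ge0$, we get

$$
\hat x^Ts\le x^Ts,\qquad \tilde s^Tx\le x^Ts+\tilde x^T\tilde s. \tag{2}
$$

By the first inequality, every solution has $s=0$. So the solution set, or optimal face, is

$$
\mathscr F=\{(x,0)\mid Qx=b,\ x\ge0\}.
$$

By the second inequality, $\mathscr F$ is bounded. Since $\hat x>0$, its relative interior $\mathscr F^0$ consists of its points with $x>0$. The barrier

$$
p(x)=-\sum_{i=1}^n\log x_i
$$

is strictly convex and tends to $+\infty$ at the relative boundary of $\mathscr F$. Hence it has a unique minimizer $(x^*,0)$ in $\mathscr F^0$, the *analytic center* of $\mathscr F$.

**Neighborhoods of the central path.** With an interior pair $(x,s)$ we associate

$$
\mu=x^Ts/n,\qquad w=xs/\mu,\qquad \delta=\|w-e\|,\qquad \omega=\min_i w_i.
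$$

Fix $\epsilon>0$ and $\bar\mu>0$. The wide and the narrow neighborhoods are

$$
F_\epsilon=\{(x,s)\text{ interior}\mid \mu\le\bar\mu,\ \omega\ge\epsilon\},\qquad
\mathcal N_\alpha=\{(x,s)\text{ interior}\mid \mu\le\bar\mu,\ \delta\le\alpha\}.
$$

LEMMA 2.1. *In $F_\epsilon$ we have $w\le ne$, $\delta\le n$, $s=O(\mu)$, $x=O(1)$ and $x^{-1}=O(1)$.*

PROOF. Since $w>0$ and $e^Tw=n$, we have $w\le ne$ and $\delta^2=\|w\|^2-n\le n^2$. The bounds on $s$ and $x$ follow from (2). Finally, $x^{-1}=s/(\mu w)=O(1)$. ∎

## 3. Main results

**The Newton step.** Given an interior pair $(x,s)$ and $\gamma\in[0,1]$, the Newton direction $(u,v)$ is defined by

$$
su+xv=\gamma\mu e-xs,\qquad Qu+Rv=0. \tag{3}
$$

This square system is nonsingular. Indeed, a solution of the homogeneous system satisfies $0\le u^Tv=-\sum_i s_iu_i^2/x_i$, so that $u=v=0$. The values $\gamma=0$ and $\gamma=1$ give the *affine-scaling* and the *centering* directions.

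ALGORITHM 3.1. *Start from $(x^0,s^0)\in F_\epsilon$. For $k=0,1,\dots$, choose $\gamma_k\in[0,1]$ and solve* (3) *at $(x^k,s^k)$ with $\gamma=\gamma_k$. Then choose $\theta_k\in(0,1]$ such that*

$$
(x^{k+1},s^{k+1}):=(x^k,s^k)+\theta_k(u,v)\in F_\epsilon .
$$

Quantities evaluated at $(x^k,s^k)$ carry the index $k$. The amount of centering in step $k$ is

$$
\lambda_k=\theta_k\gamma_k .
$$

**Convergence.** The theorem of Bonnans and Gonzaga is contained in the following statement. They assume that $\mu_k\to0$ R-linearly, which implies $\sum\mu_k<\infty$, and they assert the existence of a suitable $\bar\lambda>0$.

THEOREM 3.2. *Let Assumptions 1 and 2 hold, let $\alpha\in(0,1/4]$, and put $\bar\lambda=\epsilon/(3n)$. Suppose that a sequence generated by Algorithm 3.1 satisfies $\sum_k\mu_k<\infty$, and that $\lambda_k\le\bar\lambda$ whenever $(x^k,s^k)\notin\mathcal N_\alpha$. Then:*

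(i) *$(x^k,s^k)$ converges to a point of $\mathscr F^0$.*

(ii) *If $\sum_k\lambda_k=\infty$, the limit is the analytic center $(x^*,0)$. If $\sum_k\lambda_k<\infty$, the limit can be a different point.*

The summability of the gap shortens the proof, but it is not essential.

THEOREM 3.3. *Theorem 3.2 remains true when $\sum_k\mu_k<\infty$ is replaced by $\mu_k\to0$, the other hypotheses being kept.*

## 4. Study of the Newton step

Fix $(x,s)\in F_\epsilon$, let $(u,v)$ solve (3), and let $h=u/x$ be the relative direction. The first equation in (3) becomes

$$
x(s+v)=\mu(\gamma e-wh). \tag{4}
$$

Since $u^Tv=h^T(xv)$, monotonicity gives

$$
0\le u^Tv=\mu\,h^T(\gamma e-w-wh). \tag{5}
$$

Now let $y$ be any solution of $Qy=b$, with components of any sign. By (1) we have $(x+u-y)^T(s+v)\ge0$. In view of (4), this reads

$$
(h+r)^T(\gamma e-wh)\ge0,\qquad\text{where } r=e-y/x. \tag{6}
$$

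**The affine-scaling and centering directions.** Denote by $a$ and $c$ the values of $h$ for $\gamma=0$ and $\gamma=1$, respectively. By linearity, $h=\gamma c+(1-\gamma)a$.

LEMMA 4.1. *For $(x,s)\in F_\epsilon$:*

(i) $\|c\|\le\delta/\omega\le n/\epsilon$;

(ii) $a=O(\mu)$;

(iii) $e^Tc\ge\omega\|c\|^2+O(\mu)$;

(iv) $p(x)\le p(x^*)+O(\|c\|)$.

PROOF. We use the bounds of Lemma 2.1 throughout.

(i) By (5) with $\gamma=1$,

$$
\omega\|c\|^2\le c^T(wc)\le c^T(e-w)\le\delta\|c\|.
$$

(ii) Let $Q^+$ be the pseudoinverse of $Q$, and take $y=x+Q^+Rs$. The vector $Rs=Q(\hat x-x)$ lies in the range of $Q$, so $Qy=Qx+Rs=b$. Also $r=(x-y)/x=O(\mu)$. By (6) with $\gamma=0$,

$$
\epsilon\|a\|^2\le a^T(wa)\le-r^T(wa)\le n\|r\|\,\|a\|.
$$

(iii) Keep the same $y$. By (6) with $\gamma=1$,

$$
e^Tc\ge c^T(wc)-r^T(e-wc).
$$

The last term is $O(\mu)$, because $c$ is bounded by (i).

(iv) Take $y=x^*$, so that now $r=e-x^*/x=O(1)$. Using $\log t\le t-1$, and then (6) with $\gamma=1$,

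$$
p(x)-p(x^*)=\sum_i\log\frac{x_i^*}{x_i}\le-e^Tr\le e^Tc-(c+r)^T(wc)=O(\|c\|).\qquad∎
$$

**The change in the barrier.** Consider a step of Algorithm 3.1 from $(x,s)$ to $(x^+,s^+)$, and put $\lambda=\theta\gamma$. Since $x^+=x(e+\theta h)$, Lemma 4.1(ii) gives

$$
x^+=x(e+\lambda c)+O(\theta\mu). \tag{7}
$$

LEMMA 4.2. *If $\delta\le1/4$ or $\lambda\le\epsilon/(3n)$, then*

$$
p(x^+)\le p(x)-\frac{\epsilon}{9}\,\lambda\|c\|^2+O(\theta\mu).
$$

PROOF. In both cases,

$$
\lambda\|c\|\le\tfrac13\qquad\text{and}\qquad\lambda\le\tfrac43\,\omega. \tag{8}
$$

Indeed, in the first case $\lambda\le1$, $\omega\ge3/4$ and $\|c\|\le\delta/\omega\le1/3$. In the second case $\|c\|\le n/\epsilon$ and $\lambda\le\epsilon\le\omega$.

Let $z=x(e+\lambda c)$, so that $z\ge\frac23x$. By Lemma 2.1, the components of $z$ and $x^+$ are uniformly bounded away from zero. Thus $\nabla p=O(1)$ on the segment joining these points, and (7) gives $p(x^+)=p(z)+O(\theta\mu)$.

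For $|t|\le1/3$, the power series of the logarithm gives

$$
-\log(1+t)\le-t+\frac{t^2}{2}+\frac{|t|^3}{3(1-|t|)}\le-t+\frac23t^2 .
$$

Summing this for $t=\lambda c_i$ and using Lemma 4.1(iii), we obtain

$$
p(z)-p(x)\le-\lambda e^Tc+\tfrac23\lambda^2\|c\|^2
\le-\lambda\left(\omega-\tfrac23\lambda\right)\|c\|^2+O(\lambda\mu).
$$

By (8), $\omega-\frac23\lambda\ge\omega/9\ge\epsilon/9$. Since $\lambda\le\theta$, the lemma follows. ∎

## 5. Proof of the main result

PROOF OF THEOREM 3.2. By Lemma 2.1, $s^k\to0$ and $(x^k)$ stays in a compact subset of the open positive orthant. Hence all accumulation points of $(x^k,s^k)$ lie in $\mathscr F^0$.

Suppose that $\sum\lambda_k<\infty$. By (7) and Lemma 4.1(i), $x^{k+1}-x^k=O(\lambda_k+\theta_k\mu_k)$. These increments are absolutely summable, so $(x^k)$ converges.

Suppose that $\sum\lambda_k=\infty$. Lemma 4.2 applies to every step. So, for a suitable constant $K>0$, the numbers $q_k=p(x^k)+K\sum_{j\ge k}\mu_j$ satisfy

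$$
q_{k+1}\le q_k-\frac{\epsilon}{9}\,\lambda_k\|c^k\|^2 .
$$

They are also bounded below. Therefore $p(x^k)$ converges and $\sum\lambda_k\|c^k\|^2<\infty$, which forces $\liminf\|c^k\|=0$. Lemma 4.1(iv) now gives $\lim p(x^k)\le p(x^*)$. Every accumulation point thus minimizes $p$ in $\mathscr F^0$, and so $x^k\to x^*$.

The last assertion of (ii) is established by the following example. ∎

EXAMPLE: A NONCENTRAL LIMIT. Let $n=2$, with the equations $x_1+x_2=2$ and $s_1-s_2=0$. The homogeneous equations imply $u^Tv=0$, both assumptions hold, and $x^*=e$. At an interior pair we have $s=\mu e$ and $w=x$, and (3) is solved by $u=\gamma(e-x)$, $v=(\gamma-1)\mu e$. With $\theta_k=1$ this gives

$$
x^{k+1}-e=(1-\gamma_k)(x^k-e),\qquad \mu_{k+1}=\gamma_k\mu_k .
$$

Let $\epsilon<1$, start in $F_\epsilon\cap\mathcal N_\alpha$ with $x^0\ne e$, and take any summable sequence $\gamma_k\in(0,1/2]$. The iterates remain in $F_\epsilon\cap\mathcal N_\alpha$, and $\mu_{k+1}\le\mu_k/2$. Since $\prod(1-\gamma_k)>0$, the limit of $(x^k)$ differs from $x^*$.

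## 6. Gaps that tend to zero slowly

The errors in §4 have size $\theta\mu$. We now bound this quantity by the decrease of the gap, which telescopes, plus a term that is small compared with $\lambda$.

PROOF OF THEOREM 3.3. As in §5, the iterates are bounded and their accumulation points lie in $\mathscr F^0$. By (3), one step changes the gap to

$$
\mu^+=\mu-\theta\mu+\lambda\mu+\theta^2u^Tv/n .
$$

Lemma 4.1 gives $h=O(\gamma+\mu)$, so $\theta^2u^Tv=O(\lambda\mu+\theta\mu^2)$ by (5). Hence $\theta\mu\le\mu-\mu^++K(\lambda\mu+\theta\mu^2)$ for some constant $K>0$. For large $k$ we have $K\mu_k\le1/2$, and then

$$
\theta_k\mu_k\le2(\mu_k-\mu_{k+1})+2K\lambda_k\mu_k . \tag{9}
$$

If $\sum\lambda_k<\infty$, then (9) gives $\sum\theta_k\mu_k<\infty$, and $(x^k)$ converges as in §5.

Let $\sum\lambda_k=\infty$. By Lemma 4.2, (9) and Lemma 4.1(iv), there are constants $K_1,K_2>0$ such that the bounded sequence $\phi_k=p(x^k)-p(x^*)+K_1\mu_k$ satisfies, for large $k$,

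$$
\phi_{k+1}\le\phi_k-\lambda_k\left(\frac\epsilon9\|c^k\|^2-K_2\mu_k\right),\qquad
\phi_k\le K_2\left(\|c^k\|+\mu_k\right).
$$

Fix $\eta>0$. For large $k$, the second inequality shows that $\phi_k>\eta$ implies $\|c^k\|\ge\eta/(2K_2)$. By the first inequality, there are then $\rho>0$ and $k_0$ such that, for $k\ge k_0$,

$$
\phi_k>\eta\ \Longrightarrow\ \phi_{k+1}\le\phi_k-\rho\lambda_k,
\qquad\qquad
\phi_k\le\eta\ \Longrightarrow\ \phi_{k+1}\le2\eta .
$$

Since $(\phi_k)$ is bounded and $\sum\lambda_k=\infty$, some $k_1\ge k_0$ has $\phi_{k_1}\le\eta$. By induction, $\phi_k\le2\eta$ for all $k\ge k_1$. As $\eta$ was arbitrary, $\limsup p(x^k)\le p(x^*)$. Again every accumulation point minimizes $p$ in $\mathscr F^0$, so $x^k\to x^*$. ∎

**Concluding remarks.** The narrow neighborhood and the threshold $\bar\lambda$ were used only to obtain (8). Both theorems therefore hold if the restriction on $\lambda_k$ is replaced by the single weaker condition

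$$
\lambda_k\max\{1,4\delta_k\}\le\tfrac43\,\omega_k\qquad\text{for all large }k.
$$

This condition involves only the step parameters and the products $x_i^ks_i^k$, so an algorithm can test it without knowing the optimal face. We have not determined whether a restriction on the centering is necessary for convergence in $F_\epsilon$.

## References

Bonnans, J. F., C. C. Gonzaga (1996). Convergence of interior point algorithms for the monotone linear complementarity problem, *Math. Oper. Res.* **21** 1–25.

Bonnans, J. F., F. A. Potra (1997). On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems, *Math. Oper. Res.* **22** 378–407.

Gonzaga, C. C., R. A. Tapia (1997). On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set, *SIAM J. Optim.* **7** 47–65.

Güler, O., Y. Ye (1993). Convergence behavior of interior-point algorithms, *Math. Programming* **60** 215–228.

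Kojima, M., S. Mizuno, A. Yoshise (1989). A polynomial-time algorithm for a class of linear complementarity problems, *Math. Programming* **44** 1–26.

McLinden, L. (1980). An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem, *Pacific J. Math.* **88** 101–161.

Megiddo, N. (1989). Pathways to the optimal set in linear programming, N. Megiddo, ed., *Progress in Mathematical Programming: Interior Point and Related Methods*, Springer, New York, 131–158.

Mizuno, S., M. J. Todd, Y. Ye (1993). On adaptive-step primal-dual interior-point algorithms for linear programming, *Math. Oper. Res.* **18** 964–981.

Monteiro, R. D. C., S. J. Wright (1994). Local convergence of interior-point algorithms for degenerate monotone LCP, *Comput. Optim. Appl.* **3** 131–155.

Tapia, R. A., Y. Zhang, Y. Ye (1995). On the convergence of the iteration sequence in primal-dual interior-point methods, *Math. Programming* **68** 141–154.

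Ye, Y., K. M. Anstreicher (1993). On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP, *Math. Programming* **62** 537–551.
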